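\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand\cL{\mathcal L}
\newcommand\cM{\mathcal M}
\newcommand\cN{\mathcal N}
\newcommand\cG{\mathcal G}
\newcommand\cV{\mathcal V}
\newcommand\bbR{\mathbb R}
\newcommand\bbE{\mathbb E}
\newcommand\bbP{\mathbb P}
\newcommand\Id{{\sf Id}}
\newcommand\tO{\widetilde O}

\title{Consistent parallel MCMC and exact sampling\\ within a fixed wall-clock time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent Markov chain Monte Carlo (MCMC) runs need a warm-up that grows with their number $P$. Independent sequential Monte Carlo (SMC) samplers converge at rate $1/P$ in a fixed time, but their weights estimate the evidence, which costs nearly linear work in the dimension $d$. We show that both costs can be avoided. A chain is run for a fixed number of steps and is then replayed backwards from a fixed point, using the noise it emitted. Comparing the true and replayed starting points gives a weight that removes the initialization and discretization biases exactly. For strongly log-concave posteriors with condition number $\kappa$ we prove two guarantees. First, single-core chains that never communicate and stop after $\tO(\kappa^2\sqrt d)$ gradient evaluations have mean squared error at most $5/P$, for every $P$. Second, with $\tO(\kappa^4d)$ cores, $O(\sqrt\kappa\log(\kappa d))$ rounds of evaluations produce an exact posterior sample with probability at least $0.9$. Consequently the number of rounds needed for log-concave sampling does not depend on the accuracy.
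\end{abstract}

\section{Introduction}

Bayesian prediction requires averages over a posterior $\pi(\theta)\propto\cL(\theta)\pi_0(\theta)$ on $\bbR^d$, where $\cL$ is the likelihood and $\pi_0$ the prior. On a large cluster, processors are plentiful, while wall-clock time and communication are scarce. One would like to fix a short deadline, run $P$ processes independently until that deadline, and obtain an estimate of $\pi(\varphi)=\int\varphi\,d\pi$ with mean squared error (MSE) of order $1/P$, however large $P$ is.

Liang et al.\ \cite{liang} compare two candidates. The first, MCMC$_\parallel$, averages independent chains. Its initialization bias does not decrease with $P$, so the deadline must grow like $\log P$ \cite{margossian}. The second, SMC$_\parallel$, weights independent SMC samplers \cite{ddj} by their estimates of the evidence. For this method they prove an MSE of order $1/P$ with a fixed deadline. They note that the constant can be prohibitive, and they raise the question of guarantees that do not deteriorate with $d$. Their comparison leaves a trade-off: SMC has a running time independent of $P$, while MCMC needs neither tempering nor interacting particles.

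Other approaches share the difficulty. Unbiased estimators built from couplings \cite{glynn,jacob,chada} have a random running time, so the slowest of $P$ copies finishes later as $P$ grows. Time-parallel samplers \cite{shenlee,acv,zs} need only polylogarithmically many rounds in $d$, but their round bounds grow with the accuracy $\varepsilon$. Dogariu \cite{dogariu} proved that order $\log d$ rounds are necessary, and lists the optimal dependence on $\varepsilon$ as open.

The method studied here attaches a weight to an ordinary, untempered chain. Its closest ancestor is Fill's interruptible algorithm \cite{fill,fmmr}, which also reverses a trajectory and reuses its randomness. That algorithm must certify that the chains from \emph{all} starting points coalesce. Here a single extra chain is run, it need not coalesce, and the remaining discrepancy enters the weight. Importance sampling with backward kernels or volume-preserving maps is standard \cite{ais,ddj,neal12}, and so is reweighting by the energy error of an integrator \cite{sivak}. To our knowledge, the replay weight and the guarantees below are new.

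The contributions are the following.
\begin{itemize}
\item[(a)] An exact weighting identity for chains of fixed length, without any convexity or mixing assumption (Proposition \ref{prop:identity}).
\item[(b)] For strongly log-concave posteriors, deadlines that do not depend on $P$:
\begin{itemize}
\item[(i)] $\tO(\kappa^2\sqrt d)$ epochs with one core per process, and MSE at most $5/P$ (Theorem \ref{thm:serial});
\item[(ii)] $O(\sqrt\kappa\log(\kappa d))$ epochs with $\tO(\kappa^4d)$ cores per process, and exact samples (Theorem \ref{thm:parallel}).
\end{itemize}
\item[(c)] At fixed $\kappa>1$ and polynomial width, the round complexity of log-concave sampling is $\Theta(\log d)$ at every accuracy down to $e^{-{\rm poly}(d)}$ (Corollary \ref{cor:rounds}).
\end{itemize}

\section{Setup and Algorithms}

Write $\pi\propto e^{-U}$ with $U(0)=0$. As in \cite{liang}, an \emph{epoch} is one evaluation of $U$ and $\nabla U$. A process has $N$ communicating cores, each of which performs one epoch per round. The wall-clock time $T$ is the number of rounds. The $P$ processes are independent and only pool their final outputs. All our bounds on $N$ and $T$ hold on every execution. The notation $\tO$ hides powers of $\log(e\kappa d)$ and nothing else.

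\textbf{The chain} is unadjusted Hamiltonian Monte Carlo (HMC) with partial refreshment \cite{horowitz}. Its state is $s=(\theta,v)$, with energy $H(s)=U(\theta)+|v|^2/2$. Fix $h>0$, $a\in(0,1)$ and $b=\sqrt{1-a^2}$. For $k=1,\dots,K$, the \emph{forward step} consumes a noise vector $\xi_k$ and emits a vector $\zeta_k$:
\begin{equation}\label{eq:fwd}
\begin{gathered}
p_k=v_{k-1}-\tfrac h2\nabla U(\theta_{k-1}),\qquad
\theta_k=\theta_{k-1}+hp_k,\qquad
\bar v_k=p_k-\tfrac h2\nabla U(\theta_k),\\
v_k=a\bar v_k+b\xi_k,\qquad \zeta_k=b\bar v_k-a\xi_k .
\end{gathered}
\end{equation}
The \emph{backward step} is its inverse. It is driven by $\zeta_k$:
\begin{equation}\label{eq:bwd}
\bar v_k=av_k+b\zeta_k,\quad
p_k=\bar v_k+\tfrac h2\nabla U(\theta_k),\quad
\theta_{k-1}=\theta_k-hp_k,\quad
v_{k-1}=p_k+\tfrac h2\nabla U(\theta_{k-1}).
\end{equation}
Note that $\xi_k=bv_k-a\zeta_k$. For a sequence we write $|\xi|^2=\sum_k|\xi_k|^2$.

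\textbf{The replay weight} is defined as follows. Let $\theta_0\sim\cN(z,\sigma^2\Id)$, and let
\[
\varrho(\theta)=\exp\big(-U(\theta)+|\theta-z|^2/(2\sigma^2)\big)
\]
be the unnormalized ratio of the posterior to this initial density. If the initial density is the prior, then $\varrho\propto\cL$. After the forward run, apply \eqref{eq:bwd} with the emitted noise $\zeta$, but start from $\hat s_K=(0,0)$ instead of $s_K$. This \emph{replay} ends at a position $\hat\theta_0$. Set
\begin{equation}\label{eq:W}
W=e^{-\Delta}\,\frac{\varrho(\theta_0)}{\varrho(\hat\theta_0)},\qquad
\Delta=H(s_K)+\tfrac12|\zeta|^2-H(s_0)-\tfrac12|\xi|^2 .
\end{equation}

The factor $e^{-\Delta}\varrho(\theta_0)$ is an ordinary importance weight, and its variance is typically exponential in $d$. After weighting by it, $\theta_K$ has law $\pi$ and is independent of $\zeta$. We may therefore divide by any positive function of $\zeta$, and $\varrho(\hat\theta_0)$ is such a function. If the backward dynamics forgets its starting point, then $\hat\theta_0\approx\theta_0$ and the large factor cancels.

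\begin{algorithm}[H]
\caption{Replay MCMC}\label{alg:serial}
\begin{algorithmic}
\STATE \textbf{Inputs:} $U$, $z$, $\sigma$, $h$, $a$, $K$.
\STATE Draw $\theta_0\sim\cN(z,\sigma^2\Id)$ and $v_0,\xi_1,\dots,\xi_K\sim\cN(0,\Id)$ independently.
\STATE \textbf{Forward:} run \eqref{eq:fwd} for $k=1,\dots,K$ and store $\zeta$.
\STATE \textbf{Replay:} run \eqref{eq:bwd} from $\hat s_K=(0,0)$ for $k=K,\dots,1$.
\STATE \textbf{Outputs:} $\theta_K$ and the weight $W$ in \eqref{eq:W}.
\end{algorithmic}
\end{algorithm}

\textbf{The parallel estimator} combines the outputs $(\theta^p_K,W^p)$ of $P$ independent processes:
\begin{equation}\label{eq:est}
\hat\varphi=\frac{\sum_{p=1}^PW^p\varphi(\theta_K^p)}{\sum_{p=1}^PW^p}.
\end{equation}
Each process may choose its own centre $z$, for example the end point of a warm-up run. The density of $z$ is never needed.

\textbf{The intra-parallel algorithm} assigns one core to each of the $K$ steps. It uses a routine \textsc{Solve}, given in Appendix \ref{app:solve}. In a few rounds, this routine returns an exact run of the chain for a slightly perturbed noise sequence. The perturbation preserves volume, so \eqref{eq:W} remains an exact weight. The inputs are drawn at a temperature $1/\beta$ slightly above one. This makes the weight bounded, so it can serve as an acceptance probability.

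\begin{algorithm}[H]
\caption{Intra-parallel replay MCMC with rejection}\label{alg:parallel}
\begin{algorithmic}
\STATE \textbf{Inputs:} $U$, $h$, $a$, $K$, $\beta$, $R$ and a tolerance $\tau$ for \textsc{Solve}.
\STATE Draw $\theta_0,v_0,\xi_1,\dots,\xi_K\sim\cN(0,\beta^{-1}\Id)$ independently.
\STATE \textbf{Forward:} \textsc{Solve} from $s_0$ with noise $\xi$. Obtain a run $(s_k)$ and its emitted noise $\zeta$.
\STATE \textbf{Replay:} \textsc{Solve} backwards from $\hat s_K=(0,0)$ with noise $\zeta$. Obtain a run $(\hat s_k)$.
\STATE Compute $W$ from \eqref{eq:W} with $z=0$, $\sigma=1$ and the unperturbed $\xi$.
\STATE With $\|s\|^2=|\theta|^2+|v|^2/(16\kappa)$, let $G=\big\{\|\hat s_0\|^2+K^{-1}\big(\sum_{k=1}^K\|\hat s_k\|^2+|\zeta|^2\big)\le Rd\big\}$.
\STATE Set $A=\mathbf 1_G\,W^\beta\exp\big(-(1-\beta)(H(s_K)+2d)\big)$.
\STATE \textbf{Outputs:} $\theta_K$ with probability $A$, and ``fail'' otherwise.
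\end{algorithmic}
\end{algorithm}

\section{Comparison with SMC and MCMC methods}

In this section the posterior is strongly log-concave, $\kappa$ is fixed, and the goal is an MSE of order $1/P$ with a constant independent of $d$.

\textbf{Serial Implementation.} The Metropolis-adjusted Langevin algorithm mixes in about $\sqrt d$ epochs from a warm start \cite{wsc}, and a warm start can be found at a similar cost \cite{ac}. Bringing its bias below $P^{-1/2}$ multiplies this by logarithmic factors in $P$. Samplers with better exponents of $d$ are known \cite{ccrz,openai}, but they work to a prescribed accuracy.

For SMC$_\parallel$ and annealed importance sampling (AIS), the weight is an unbiased estimate of the evidence. The constant in the theorem of \cite{liang} is controlled through the relative variance of this estimate. If that variance is bounded, a bounded number of processes estimate the evidence to any fixed relative accuracy. Ge, Lee and Lu \cite{gll} proved that this requires $d^{1-o(1)}$ evaluations in the worst case, already at constant $\kappa$. Evidence weights of bounded relative variance therefore force $NT\ge d^{1-o(1)}$, whatever the kernels and the schedule. Replay weights escape this bound because they do not estimate the evidence.

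\textbf{Intra-parallel Implementation.} Extra cores speed up each stage of SMC, but the tempering stages, typically about $\sqrt d$ of them \cite{dai}, remain serial. The Picard method of Zhou and Sugiyama \cite{zs} reaches total variation error $\varepsilon$ in $O(\log(d/\varepsilon))$ rounds with about $d/\varepsilon^2$ cores. Its round bound scales like $\kappa\log\kappa$ in the condition number. Table \ref{tab:cost} takes $\varepsilon=P^{-1/2}$.

\begin{table}[h]
\centering
\caption{Resources per process for an MSE of order $1/P$, at fixed $\kappa$.}\label{tab:cost}
\begin{tabular}{lll}
\toprule
Method & Cores $N$ & Wall-clock time $T$\\
\midrule
MCMC$_\parallel$ (adjusted Langevin) & $1$ & $\sqrt d\;{\rm polylog}(dP)$\\
Unbiased MCMC & $1$ & random; the maximum grows with $P$\\
SMC$_\parallel$, AIS (bounded weight variance) & $N$ & at least $d^{1-o(1)}/N$\\
Picard \cite{zs} & $O(dP\log(dP))$ & $O(\log(dP))$\\
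\midrule
Theorem \ref{thm:serial} & $1$ & $\tO(\sqrt d)$\\
Theorem \ref{thm:parallel} & $O(d\log^2d)$ & $O(\log d)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Parallel replay MCMC}

\textbf{The weighting identity} holds for general posteriors. Part (ii) is a version for reversible kernels, such as the pCN and Metropolized HMC kernels used in \cite{liang}.

\begin{proposition}\label{prop:identity}
In each of the following cases, if $\bbE W<\infty$, then
\[
\bbE[W\varphi(\theta_K)]=\bbE[W]\,\pi(\varphi)\quad\text{for all bounded measurable }\varphi .
\]
Hence \eqref{eq:est} converges almost surely to $\pi(\varphi)$ as $P\to\infty$ with $K$ fixed.
\begin{itemize}
\item[(i)] $U$ is differentiable and $(\theta_K,W)$ is the output of Algorithm \ref{alg:serial}. The centre $z$ may be random, independently of the Gaussian inputs.
\item[(ii)] $\cL>0$, $\theta_0\sim\pi_0$, and $\theta_0,\dots,\theta_K$ is a chain with a $\pi$-reversible kernel $\cM$. Let $(\Gamma_y)$ be any measurable family of couplings of the $K$-step chain started at $y$ with the $K$-step chain started at $0$. Draw the second path from its conditional law under $\Gamma_{\theta_K}$, given that the first path is $(\theta_K,\dots,\theta_0)$. Call its end point $\hat\theta_0$, and set $W=\cL(\theta_0)/\cL(\hat\theta_0)$.
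\end{itemize}
\end{proposition}

\textbf{The complexity results} require Assumption \ref{ass:main}, which says that $\Id\preceq\nabla^2U\preceq\kappa\Id$ and that the origin is an approximate mode. Bayesian logistic regression and softmax last layers with Gaussian priors are examples, after centring and scaling. The parameter choices and the proofs are in Appendix \ref{app:theory}.

\begin{theorem}\label{thm:serial}
Under Assumption \ref{ass:main}, let each process run a warm-up followed by Algorithm \ref{alg:serial} on one core, with the parameters of Appendix \ref{app:serial}. Then $T=\tO(\kappa^2\sqrt d)$, and for every $P\ge1$ and every bounded $\varphi$,
\[
\bbE\big[(\hat\varphi-\pi(\varphi))^2\big]\le\frac{5|\varphi|_\infty^2}{P}.
\]
\end{theorem}

\begin{theorem}\label{thm:parallel}
Under Assumption \ref{ass:main}, Algorithm \ref{alg:parallel} with the parameters of Appendix \ref{app:parallel} uses
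\[
T=O\big(\sqrt\kappa\,\log(e\kappa d)\big)\ \text{rounds}\qquad\text{and}\qquad N=O\big(\kappa^4d\log^2(e\kappa d)\big)\ \text{cores}.
\]
It fails with probability at most $1/10$. Conditionally on not failing, its output has law exactly $\pi$.
\end{theorem}

\begin{corollary}\label{cor:rounds}
Under Assumption \ref{ass:main}, run $P$ independent copies of Algorithm \ref{alg:parallel}.
\begin{itemize}
\item[(i)] For $\varphi\in L^2(\pi)$, the average of $\varphi$ over the successful outputs (zero if there are none) has MSE at most $3\pi(\varphi^2)/P$.
\item[(ii)] The first successful output (zero if there is none) is within $10^{-P}$ of $\pi$ in total variation. Thus every error $\varepsilon\in(0,1)$ is reached in $O(\sqrt\kappa\log(e\kappa d))$ rounds, with $\tO(\kappa^4d)\log(e/\varepsilon)$ evaluations per round.
\end{itemize}
\end{corollary}

\textbf{Optimality.} Dogariu \cite[Theorem 1.4]{dogariu} shows that, for fixed $\kappa>1$, every sampler with ${\rm poly}(d)$ evaluations per round and total variation error at most $0.99$ needs $\Omega_\kappa(\log d)$ rounds. This holds even for $C^\infty$ potentials with a known mode. Together with Corollary \ref{cor:rounds}, it gives round complexity $\Theta_\kappa(\log d)$ throughout the range $e^{-{\rm poly}(d)}\le\varepsilon\le0.99$.

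The result of Zhou, Wang and Sugiyama \cite{zws} is summarized in \cite{dogariu} as a lower bound of nearly $d$ rounds at error $e^{-\Theta(d)}$. Corollary \ref{cor:rounds} shows that no such bound holds when the error refers to the law of the output over all of the algorithm's randomness. We have not re-examined the formal model of \cite{zws}. We note only that concealing a structure from an algorithm with probability $1-q$ does not constrain it at accuracies far below $q$, and that rejection sampling makes use of such rare events.

\section{Further Directions}

Three extensions seem natural.
\begin{itemize}
\item Proposition \ref{prop:identity}(ii) accepts any pairwise coupling. Reflection couplings may give stable weights for some multimodal posteriors.
\item Proposition \ref{prop:identity}(i) uses only that the integrator preserves volume. Randomized or higher-order integrators may reduce the factor $\sqrt d$ in Theorem \ref{thm:serial}.
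\item The forces in \eqref{eq:fwd} may be replaced by mini-batch gradients along a schedule drawn in advance. The identity then remains exact, and the full likelihood is needed only at $\theta_K$ and $\hat\theta_0$. The variance of the resulting weight is an open question.
\end{itemize}

\subsection{Discussion of Limitations}

The efficiency results are proved only for strongly log-concave posteriors. For a deep network the identity still applies, but the replay need not return near $\theta_0$, and the weights may then degenerate. The powers of $\kappa$ in Theorem \ref{thm:serial} and in the number of cores are not optimized. Exactness refers to real arithmetic. A direct implementation stores $\zeta$, which takes $O(Kd)$ memory. No numerical experiments are reported.

\section{Conclusion}

Consistency in $P$ at a fixed wall-clock time does not require tempering, resampling or an estimate of the evidence. A backward replay gives an ordinary chain this property. For strongly log-concave posteriors on one core, the cost has the same dependence on $d$, up to logarithms, as one Langevin warm-up. With nearly linearly many cores, the method gives exact samples in a number of rounds that is optimal at fixed condition number.

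\appendix

\section{The time-parallel routine}\label{app:solve}

Put $h'=(1+a)h/2$ and $p_{K+1}=v_K-\frac h2\nabla U(\theta_K)$. Eliminating $v_k$ and $\bar v_k$ from \eqref{eq:fwd} and \eqref{eq:bwd} gives, with $g_k=\nabla U(\theta_k)$,
\begin{equation}\label{eq:lin}
\begin{aligned}
&\text{forward:} &\theta_k&=\theta_{k-1}+hp_k, & p_{k+1}&=ap_k-h'g_k+b\xi_k,\\
&\text{backward:} &\theta_{k-1}&=\theta_k-hp_k, & p_k&=ap_{k+1}+h'g_k+b\zeta_k .
\end{aligned}
\end{equation}
Regard the forces $g=(g_1,\dots,g_K)$ as free inputs. List them and the positions $\Theta=(\theta_1,\dots,\theta_K)$ in the order in which they are visited. Summing a geometric series gives, in either direction,
\begin{equation}\label{eq:green}
\Theta=F-\cG g,\qquad \cG_{ij}=\frac{hh'}{1-a}\,(1-a^{i-j})\,\mathbf 1_{\{i\ge j\}}\,\Id .
\end{equation}
Here $F$ is the path with $g=0$. Its $i$th block depends only on the starting state and the first $i-1$ noise vectors. The matrix $\cG$ is strictly lower triangular.

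Let $\cV(\Theta)=\sum_k\big(U(\theta_k)-|\theta_k|^2/2\big)$, $\gamma=2\sqrt\kappa$ and $\alpha=1/\gamma$. The routine \textsc{Solve} starts from $X=Z=0\in\bbR^{Kd}$ and repeats $J$ times
\begin{equation}\label{eq:iter}
\begin{gathered}
Y=(1-\alpha)X+\alpha Z,\qquad
Z^+=F-\cG\big(Z^++\gamma(Z^+-Z)+\nabla\cV(Y)\big),\\
X^+=(1-\alpha)X+\alpha Z^+ .
\end{gathered}
\end{equation}
This is a Picard-type iteration on the whole path, as in \cite{shenlee,acv,zs}, with Nesterov's acceleration in a form close to that of \cite{clo}. Each iteration takes one round of $K$ gradients. The equation for $Z^+$ is linear and unit lower triangular. It amounts to a second-order linear recurrence, which a parallel prefix computation solves without likelihood evaluations.

The routine then sets $\hat g=Z+\nabla\cV(Z)$ and $\Theta=F-\cG\hat g$, and evaluates $\nabla U$ at each position of $\Theta$. It defines
\begin{equation}\label{eq:perturb}
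\xi'_k=\xi_k+\frac{h'}b\big(\nabla U(\theta_k)-\hat g_k\big)\qquad\text{or}\qquad
\zeta'_k=\zeta_k-\frac{h'}b\big(\nabla U(\theta_k)-\hat g_k\big),
\end{equation}
according to the direction. By \eqref{eq:lin}, the true chain driven by the perturbed noise visits exactly the positions $\Theta$. Its velocities and emitted noise are linear in known quantities, so \textsc{Solve} returns this exact run after $J+O(1)$ rounds.

\section{Theoretical results}\label{app:theory}

\subsection{Assumption and Lemmas}

\begin{assumption}\label{ass:main}
$U\in C^2(\bbR^d)$, $\Id\preceq\nabla^2U\preceq\kappa\Id$ for a known $\kappa\ge1$, and $|\nabla U(0)|\le1$.
\end{assumption}

The last condition is weaker than the usual assumption of a known mode. It can be arranged by translating the origin after $O(\sqrt\kappa\log(e\kappa|\nabla U(0)|))$ steps of accelerated gradient descent.

Below, $c$ and $C$ denote positive absolute constants that may change from line to line. We take
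\[
\mu=\frac1{16\kappa},\qquad a=1-\eta,\qquad h=\eta\sqrt\mu,\qquad 0<\eta\le c_0\mu,
\]
where $c_0\le1$ is a small absolute constant. Thus $\eta\le b^2\le2\eta$, $\kappa h^2\le\eta^2$ and $\kappa h\le1$. Write
\[
\|s\|^2=|\theta|^2+\mu|v|^2,\qquad \rho=1-\eta\mu/2,\qquad \ell=\log(e\kappa d),\qquad \bar\pi=\pi\otimes\cN(0,\Id).
\]
Call a random variable $Y\ge0$ \emph{tame} if $\bbE e^{cY}\le2$. In that case $\bbE Y\le C$, and $\bbE e^{tY}\le e^{Ct}$ for $0\le t\le c$ by Jensen's inequality. By H\"older's inequality, a sum of boundedly many tame variables is tame.

We use three published results.
\begin{itemize}
\item[(F1)] If $\nu\propto e^{-V}$ with $\nabla^2V\succeq\Id$, and $f$ is $1$-Lipschitz, then $\nu(e^{t(f-\nu(f))})\le e^{t^2/2}$ for all $t$ \cite{bgl}.
\item[(F2)] If $p$ is standard Gaussian, $f\in C^1$ and $\bbE f(p)=0$, then $\bbE e^{f(p)}\le\bbE e^{2|\nabla f(p)|^2}$. This is the Maurey--Pisier inequality \cite{pisier}.
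\item[(F3)] Let $\tilde\pi\propto e^{-\tilde U}$ with $\Id\preceq\nabla^2\tilde U\preceq\kappa\Id$ and $\nabla\tilde U(0)=0$. A fixed number $\tO(\kappa^{3/2}\sqrt d)$ of steps of underdamped Langevin Monte Carlo produce a point whose law $\nu$ satisfies $\|d\nu/d\tilde\pi\|_{L^2(\tilde\pi)}\le2$. This is the R\'enyi guarantee of \cite{ac}, at order $2$ and constant accuracy.
\end{itemize}
By (F1), $f^2/d$ is tame whenever $f$ is $C$-Lipschitz and $\nu(f^2)\le Cd$. The mode $\theta^*$ of $\pi$ satisfies $|\theta^*|\le1$, and integration by parts gives $\pi(|\theta-\theta^*|^2)\le d$. Hence $|\theta|^2/d$ and $|v|^2/d$ are tame under $\bar\pi$.

\begin{lemma}[Stability]\label{lem:stab}
Consider two runs in the same direction, started at $s,s'$ and driven by noise sequences $\xi,\xi'$.
\begin{itemize}
\item[(i)] After $j$ steps their states differ by at most $C(\rho^j\|s-s'\|+|\xi-\xi'|)$ in the norm $\|\cdot\|$.
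\item[(ii)] Every state of the first run has norm at most $C(1+\|s\|+|\xi|)$.
\item[(iii)] For the forward run from $0$ with i.i.d.\ $\cN(0,\beta^{-1}\Id)$ noise, $\beta\in[1/2,1]$, each $\|s_k\|^2/d$ is tame.
\end{itemize}
\end{lemma}

For a run of \eqref{eq:fwd}, let $\Delta_k=H(\theta_k,\bar v_k)-H(s_{k-1})$. This is a function of $s_{k-1}$. Since $|v_k|^2+|\zeta_k|^2=|\bar v_k|^2+|\xi_k|^2$, we have $\Delta=\sum_k\Delta_k$.

\begin{lemma}[Energy error]\label{lem:energy}
\leavevmode
\begin{itemize}
\item[(i)] $|\Delta_k|\le C\kappa\eta^2(1+\|s_{k-1}\|^2)$.
\item[(ii)] Let $s_0\sim\bar\pi$, and let $\xi$ be standard Gaussian and independent of $s_0$. If $x:=(K^2\eta^4+\eta^2)d\le c$, then $\bbE e^{t\Delta}\le e^{Cx}$ for $|t|\le32$.
\end{itemize}
\end{lemma}

\begin{lemma}[Time-parallel routine]\label{lem:solve}
Let $\tau\in(0,1/2]$ and $J=\lceil C\sqrt\kappa\log(e\kappa K/\tau)\rceil$. In either direction, for every starting state $s$ and noise $\xi$, the perturbed noise of \textsc{Solve} satisfies
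\[
|\xi'-\xi|\le\tau(1+\|s\|+|\xi|).
\]
The map $(s,\xi)\mapsto(s,\xi')$ is a bijection that preserves Lebesgue measure.
\end{lemma}

\subsection{Proof of Proposition \ref{prop:identity}}

(i) Each forward step consists of three shears and an orthogonal map. So $(s_0,\xi)\mapsto(s_K,\zeta)$ is a bijection that preserves Lebesgue measure. Given $z$, the density of $(s_0,\xi)$ is proportional to $e^{-H(s_0)-|\xi|^2/2}/\varrho(\theta_0)$. By \eqref{eq:W},
\begin{equation}\label{eq:factor}
\frac{e^{-H(s_0)-|\xi|^2/2}}{\varrho(\theta_0)}\cdot W=e^{-H(s_K)}\cdot\frac{e^{-|\zeta|^2/2}}{\varrho(\hat\theta_0)} .
\end{equation}
The last factor depends only on $\zeta$. Changing variables and applying Tonelli's theorem gives $\bbE[W\varphi(\theta_K)\mid z]=\bbE[W\mid z]\,\pi(\varphi)$ for $\varphi\ge0$. Average over $z$ and use linearity.

(ii) Weighting by $\cL(\theta_0)/\pi_0(\cL)$ makes the chain stationary. By reversibility, under the weighted law $\theta_K\sim\pi$, and $(\theta_K,\dots,\theta_0)$ is an $\cM$-chain started at $\theta_K$. Given $\theta_K=y$, the two paths therefore have law $\Gamma_y$. So $\hat\theta_0\sim\cM^K(0,\cdot)$ for every $y$, and
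\[
\bbE[W\varphi(\theta_K)]=\pi_0(\cL)\,\big(\cM^K\cL^{-1}\big)(0)\,\pi(\varphi).
\]

In both cases, consistency follows from the law of large numbers. \qed

\subsection{Proof of Lemma \ref{lem:stab}}

We use a twisted norm of the kind introduced in \cite{ccbj}. Let $w=\sqrt\mu\,v$ in the forward direction and $w=-\sqrt\mu\,v$ in the backward direction. Put $\|s\|_*^2=|\theta+w|^2+|w|^2$. Then $\frac12\|s\|\le\|s\|_*\le2\|s\|$.

Let $(x,w)$ now denote the difference of two states in these coordinates, and apply one step with common noise. At each of the two gradient evaluations, the difference of gradients equals an averaged Hessian applied to the difference of positions. Let $B$ be the mean of these two symmetric matrices, so that $\Id\preceq B\preceq\kappa\Id$ and $\mu B\preceq\Id/16$. In both directions the new difference is
\[
(x',w')=\big(x+\eta w,\ w-\eta w-\eta\mu Bx\big)+O\big(\eta^2(|x|+|w|)\big),
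\]
with an absolute implied constant. Let $y=x+w$ and $y'=x'+w'$. Since $\langle y+w,B(y-w)\rangle=\langle y,By\rangle-\langle w,Bw\rangle$,
\begin{align*}
|y'|^2+|w'|^2&\le(1+C\eta^2)(|y|^2+|w|^2)-2\eta\mu\langle y,By\rangle+2\eta\mu\langle w,Bw\rangle-2\eta|w|^2\\
&\le(1-2\eta\mu+C\eta^2)(|y|^2+|w|^2).
\end{align*}
For small $c_0$ the last factor is at most $1-\eta\mu\le\rho^2$. Thus each step contracts $\|\cdot\|_*$ by $\rho$.

Changing one noise vector by $\delta$ changes the outcome of that step by at most $C\sqrt\mu\,b|\delta|\le C\sqrt{\eta\mu}\,|\delta|$. Since $\sum_{i\ge0}\rho^{2i}\le2/(\eta\mu)$, the Cauchy--Schwarz inequality gives (i).

Let $\Phi$ be the step with zero noise. Then $\|\Phi(0)\|_*\le C\eta\mu|\nabla U(0)|$, so
\begin{equation}\label{eq:drift}
\|\Phi(s)\|_*\le\rho\|s\|_*+C(1-\rho).
\end{equation}
The noiseless run from $0$ therefore stays in a ball of radius $C$, and (ii) follows from (i).

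For (iii), we have $s_k=\Phi(s_{k-1})+(0,b\xi_k)$. By \eqref{eq:drift}, convexity of the square and independence,
\[
\bbE\|s_k\|_*^2\le\rho\,\bbE\|s_{k-1}\|_*^2+C(1-\rho)+2\mu b^2d/\beta\le\rho\,\bbE\|s_{k-1}\|_*^2+C(1-\rho)d .
\]
Hence $\bbE\|s_k\|^2\le Cd$. By (i), $\|s_k\|$ is a $C$-Lipschitz function of the standard Gaussian vector $\sqrt\beta\,\xi$. Now apply (F1). \qed

\subsection{Proof of Lemma \ref{lem:energy}}

(i) For $s=(\theta,v)$, put $p=v-\frac h2\nabla U(\theta)$ and $m=\theta+hp/2$. The map $s\mapsto(m,p)$ is a bijection that preserves Lebesgue measure. Let $g_\pm$ and $B_\pm$ be the gradient and Hessian of $U$ at $m\pm hp/2$. The energy error of the step from $s$ is
\[
E(m,p)=U(m+\tfrac h2p)-U(m-\tfrac h2p)-\tfrac h2\langle p,g_++g_-\rangle+\tfrac{h^2}8\big(|g_+|^2-|g_-|^2\big).
\]
This function is odd in $p$, and
\[
\nabla_pE=-\tfrac{h^2}4(B_+-B_-)p+\tfrac{h^3}8(B_+g_++B_-g_-).
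\]
Since $h|g_\pm|\le1+|m|+|p|$ and $\kappa h^2\le\eta^2$,
\begin{equation}\label{eq:gradE}
|\nabla_pE|\le C\eta^2(1+|m|+|p|).
\end{equation}
We also have $E(m,0)=0$, $|m|+|p|\le C(1+|\theta|+|v|)$ and $|v|^2\le16\kappa\|s\|^2$. This proves (i).

(ii) We first bound a single step. The use of (F2) here is in the spirit of \cite{fyc}. By smoothness,
\[
H(m,p)-H(s)=U(m)-U(\theta)-\tfrac h2\langle p,g_-\rangle-\tfrac{h^2}8|g_-|^2\le\eta^2|p|^2 .
\]
Let $\bbE'$ denote expectation with $(m,p)\sim\bar\pi$. Under $\bbE'$, oddness shows that $E$ has mean zero given $m$. A change of variables, the Cauchy--Schwarz inequality, (F2) and \eqref{eq:gradE} give
\begin{align*}
\bbE e^{u\Delta_1}\le\bbE'e^{uE+\eta^2|p|^2}
\le\Big(\bbE'e^{Cu^2\eta^4(1+|m|^2+|p|^2)}\Big)^{1/2}\Big(\bbE'e^{2\eta^2|p|^2}\Big)^{1/2}.
\end{align*}
By tameness, $M:=\sup_{|u|\le64K}\bbE e^{u\Delta_1}$ satisfies $1\le M\le e^{Cx}$.

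Next let $S_k=\sum_{j\le k}\Delta_j$. The change of variables $(s_0,\xi_1,\dots,\xi_k)\mapsto(s_k,\zeta_1,\dots,\zeta_k)$ shows that $\bbE[f(s_k)e^{-S_k}]=\bar\pi(f)$ for all $f\ge0$. Hence, for $|t|\le32$ and $1\le k\le K$, convexity and the Cauchy--Schwarz inequality yield
\[
\bbE e^{tS_k}\le\max_{j\le k}\bbE e^{tk\Delta_j}
\le\max_{j\le k}\big(\bbE e^{2tk\Delta_j-S_{j-1}}\big)^{1/2}\big(\bbE e^{S_{j-1}}\big)^{1/2}
\le M^{1/2}\max_{j<k}\big(\bbE e^{S_j}\big)^{1/2}.
\]
With $t=1$, induction from $S_0=0$ gives $\bbE e^{S_k}\le M$ for all $k$. The same inequality then gives $\bbE e^{tS_K}\le M$ for all $|t|\le32$. \qed

\subsection{Proof of Lemma \ref{lem:solve}}

\emph{Volume preservation.} The matrix $\cG$ is strictly lower triangular and $\nabla\cV$ acts blockwise. By induction, the $i$th blocks of all iterates, of $\hat g$ and of $\Theta$ depend only on $F_1,\dots,F_i$. So \eqref{eq:perturb} adds to the $i$th noise vector a function of $s$ and the preceding noise vectors. Such a map is a bijection, and it preserves Lebesgue measure by Fubini's theorem.

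\emph{Near monotonicity of $\cG$.} We have $\sum_{i\ge j}\langle g_i,g_j\rangle=\frac12(|\sum_ig_i|^2+|g|^2)\ge0$. Convolution with $(a^i)_{i\ge0}$ has operator norm at most $1/\eta$. Since $hh'/(1-a)\le\eta\mu$, formula \eqref{eq:green} gives
\begin{equation}\label{eq:mono}
\langle g,\cG g\rangle\ge-\mu|g|^2 .
\end{equation}

\emph{Convergence.} Let $X^*$ be the positions of the run with unperturbed noise, so that $X^*=F-\cG(X^*+\nabla\cV(X^*))$. Put
\[
f(X)=\cV(X)-\cV(X^*)-\langle\nabla\cV(X^*),X-X^*\rangle .
\]
This function is convex and $\kappa$-smooth, with minimum $0$ at $X^*$. Write $e=Z-X^*$, $e^+=Z^+-X^*$ and $D=e^+-e$. Then
\[
X^+-Y=\alpha D=(1-\alpha)(X-Y)+\alpha(X^*-Y)+\alpha e^+ .
\]
Convexity and smoothness give $f(Y)+\langle\nabla f(Y),X-Y\rangle\le f(X)$ and $f(Y)+\langle\nabla f(Y),X^*-Y\rangle\le-|\nabla f(Y)|^2/(2\kappa)$. Combining these with the quadratic upper bound at $Y$, and using $\kappa\alpha/2=\gamma/8$,
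\begin{equation}\label{eq:descent}
f(X^+)\le(1-\alpha)f(X)+\alpha\Big[\langle\nabla f(Y),e^+\rangle-\frac{|\nabla f(Y)|^2}{2\kappa}+\frac\gamma8|D|^2\Big].
\end{equation}
By \eqref{eq:iter}, $e^+=-\cG q$ with $q=e^++\gamma D+\nabla f(Y)$. So \eqref{eq:mono} gives
\[
\langle q,e^+\rangle\le\mu|q|^2\le\tfrac12|e^+|^2+\tfrac34|D|^2+\tfrac1{2\kappa}|\nabla f(Y)|^2 .
\]
Since $2\langle D,e^+\rangle=|D|^2+|e^+|^2-|e|^2$, the bracket in \eqref{eq:descent} is at most
\[
-\tfrac12|e^+|^2+\tfrac\gamma2\big(|e|^2-|e^+|^2\big)+\big(\tfrac34-\tfrac{3\gamma}8\big)|D|^2 .
\]
The last term is nonpositive because $\gamma\ge2$. Therefore
\[
f(X^+)+\tfrac{1+\alpha}2|e^+|^2\le(1-\alpha)f(X)+\tfrac12|e|^2\le\frac1{1+\alpha}\Big(f(X)+\tfrac{1+\alpha}2|e|^2\Big).
\]
After $J$ iterations, $|Z-X^*|^2\le4\kappa(1+\alpha)^{-J}|X^*|^2$.

Finally, $\|\cG\|_{\rm op}\le K$ gives $|\Theta-Z|\le(1+\kappa K)|Z-X^*|$. Since $h'\le b$, we have $|\xi'-\xi|\le\kappa|\Theta-Z|$. Lemma \ref{lem:stab}(ii) gives $|X^*|\le C\sqrt K(1+\|s\|+|\xi|)$. The stated choice of $J$ proves the bound. \qed

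\subsection{Proof of Theorem \ref{thm:serial}}\label{app:serial}

\emph{Parameters.} Let $\lambda\in(0,1)$ be a small absolute constant, to be fixed at the end, and let $\lambda'=\lambda\log(e/\lambda)$. The constants $c,C$ do not depend on $\lambda$. Take
\begin{equation}\label{eq:K}
K=\Big\lceil\frac4{\eta\mu}\log\frac{\kappa d}\lambda\Big\rceil,\qquad\text{so that}\qquad
\rho^K\le\Big(\frac\lambda{\kappa d}\Big)^2,\qquad K\eta\le C\kappa\ell\log(e/\lambda).
\end{equation}
Set $\eta=\lambda/(\kappa\ell\sqrt d)$ and $\sigma^2=\lambda/(\kappa^2d)$. The centre $z$ is the output of (F3) for $\tilde U(\theta)=U(\theta)-\langle\nabla U(0),\theta\rangle$. The total number of epochs is $\tO(\kappa^{3/2}\sqrt d)+2K+O(1)=\tO(\kappa^2\sqrt d)$.

\emph{The weight under a stationary start.} Write $\theta_0=z+\sigma\chi$. Let $Q$ be the law under which $s_0\sim\bar\pi$, while $\chi$ and $\xi$ are independent standard Gaussians and $z=\theta_0-\sigma\chi$. We have $(K^2\eta^4+\eta^2)d\le C\lambda'^2$. So Lemma \ref{lem:energy}(ii) gives $\bbE_Qe^{\pm32\Delta}\le e^{C\lambda'^2}$.

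The true path and the replay are backward runs with the same noise, from $s_K$ and from $0$. By Lemma \ref{lem:stab}(i), $|\hat\theta_0-\theta_0|\le C\rho^K\|s_K\|$. On the segment between these two points,
\[
|\nabla\log\varrho|\le C\sigma^{-2}\big(1+|\theta_0|+|\chi|+\|s_K\|\big).
\]
Since $\rho^K\sigma^{-2}\le\lambda/d$, it follows that
\[
\Big|\log\frac{\varrho(\theta_0)}{\varrho(\hat\theta_0)}\Big|\le C\lambda\,\frac{1+|\theta_0|^2+|\chi|^2+\|s_K\|^2}d .
\]
The fraction on the right is tame under $Q$, by Lemma \ref{lem:stab}(i) and (iii). The Cauchy--Schwarz inequality now gives $\bbE_QW^{\pm16}\le e^{C\lambda'}$. For all $W>0$ we have $|W-1|^8\le|W^8-W^{-8}|$. Hence
\begin{equation}\label{eq:W16}
\bbE_Q(W-1)^{16}\le\bbE_Q\big[W^{16}+W^{-16}-2\big]\le C\lambda' .
\end{equation}

\emph{The weight under the actual start.} Let $Q_0$ be the law of the inputs of the algorithm. Let $Q_1$ and $Q_2$ be the same law with $z\sim\tilde\pi$ and with $z\sim\pi$, respectively. Put $Q_3=Q$. We claim that $\|dQ_i/dQ_{i+1}\|_{L^2(Q_{i+1})}\le C$ for $i=0,1,2$.

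For $i=0$ this is (F3). For $i=1$ the density is proportional to $e^{\langle\nabla U(0),z\rangle}$, and its squared norm is at most $e^2$ by (F1) and Jensen's inequality. For $i=2$ the density is $e^{U(\theta_0)-U(z)}\le e^{\sigma\langle\nabla U(\theta_0),\chi\rangle}$, by convexity. Its squared norm is at most
\[
\pi\big(e^{2\sigma^2|\nabla U|^2}\big)\le\pi\big(e^{4\lambda(1+|\theta|^2)/d}\big)\le C .
\]
Three applications of the Cauchy--Schwarz inequality and \eqref{eq:W16} give $\bbE(W-1)^2\le C\lambda'^{1/8}$. Fix $\lambda$ so small that $\bbE W^2\le\frac54(\bbE W)^2$.

\emph{The estimator.} This last step is standard \cite{agapiou}. Rescale the weights so that $\bbE W=1$. Then
\[
\hat\varphi-\pi(\varphi)=\hat\varphi\Big(1-\frac1P\sum_pW^p\Big)+\Big(\frac1P\sum_pW^p\varphi(\theta^p_K)-\pi(\varphi)\Big).
\]
Both brackets are centred averages of i.i.d.\ terms, by Proposition \ref{prop:identity}. Since $|\hat\varphi|\le|\varphi|_\infty$, each summand has $L^2$ norm at most $|\varphi|_\infty\sqrt{5/(4P)}$. \qed

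\subsection{Proof of Theorem \ref{thm:parallel}}\label{app:parallel}

\emph{Parameters.} Let $\lambda$, $\lambda'$ and $K$ be related as in \eqref{eq:K}, now with
\[
\eta=\frac\lambda{\kappa^3d\ell},\qquad \tau=\frac\lambda{\kappa^2dK},\qquad \delta=\frac{C_1\lambda'}{\kappa d},\qquad\beta=1-4\delta .
\]
The absolute constants $R$, $C_1$ and $\lambda$ will be chosen in this order, with $\lambda$ small enough that $\beta\ge1/2$ and $\eta\le c_0\mu$. Then $N=K=O(\kappa^4d\ell^2)$. By Lemma \ref{lem:solve}, $T=2J+O(1)=O(\sqrt\kappa\,\ell)$.

Let $\xi'$ be the perturbed forward noise, and write $r_k^2=d+\|s_k\|^2$. The path $(s_k)$ is an exact forward run driven by $\xi'$. It is therefore also an exact backward run from $s_K$ driven by $\zeta$. Lemmas \ref{lem:stab}(i) and \ref{lem:solve} give, on every execution,
\begin{equation}\label{eq:close}
|\xi'-\xi|\le\tau(1+\|s_0\|+|\xi|),\qquad
\|s_k-\hat s_k\|\le C\big(\rho^{K-k}r_K+\tau(1+|\zeta|)\big).
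\end{equation}
Since $b^2\le2\mu$, we also have
\begin{equation}\label{eq:noise}
\xi'_k=bv_k-a\zeta_k,\qquad b^2|v_k|^2\le2r_k^2 .
\end{equation}

\emph{Step 1: the event $G$ is likely.} The first bound in \eqref{eq:close} gives $\bbE|\xi'-\xi|^2\le C\tau^2Kd\le C$. Compare $(s_k)$ with the forward run from $0$ driven by $\xi$. Lemma \ref{lem:stab}(i) and (iii) give
\begin{equation}\label{eq:second}
\bbE r_k^2\le Cd\qquad(0\le k\le K).
\end{equation}
Then \eqref{eq:noise} gives $\bbE|\zeta|^2\le CKd$, and \eqref{eq:close} gives $\bbE\|\hat s_k\|^2\le Cd$. These constants do not depend on $R$, $C_1$ or $\lambda$. By Markov's inequality we can fix an absolute constant $R$ with $\bbP(G)\ge0.95$.

\emph{Step 2: a deterministic bound on $W$.} Suppose that $G$ holds. Then $|\zeta|^2\le RKd$, and \eqref{eq:close} and \eqref{eq:K} imply
\[
r_0\le Cr_K,\qquad\sum_{k=0}^Kr_k^2\le CKr_K^2,\qquad|\theta_0-\hat\theta_0|\le\frac{C\lambda r_K}{\kappa^2d}.
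\]
Let $\Delta_k$ be the energy errors of the run $(s_k)$. Then
\[
\log W=-\sum_k\Delta_k+\frac{|\xi|^2-|\xi'|^2}2+\log\frac{\varrho(\theta_0)}{\varrho(\hat\theta_0)} .
\]
We bound the absolute values of the three terms in turn.
\begin{itemize}
\item By Lemma \ref{lem:energy}(i), the first is at most $C\kappa\eta^2Kr_K^2\le C\lambda'r_K^2/(\kappa d)$.
\item By \eqref{eq:noise}, $|\xi'|\le C\sqrt K\,r_K$. Inserting $|\xi|\le|\xi'|+|\xi-\xi'|$ in \eqref{eq:close} gives $|\xi-\xi'|\le C\tau\sqrt K\,r_K$. So the second is at most $C\tau Kr_K^2\le C\lambda r_K^2/(\kappa d)$.
\item Since $|\nabla\log\varrho(\theta)|\le1+\kappa|\theta|$, the third is at most $C\kappa r_K|\theta_0-\hat\theta_0|\le C\lambda r_K^2/(\kappa d)$.
\end{itemize}
For a large enough absolute constant $C_1$ we conclude that
\begin{equation}\label{eq:sure}
|\log W|\le\delta r_K^2\qquad\text{on }G .
\end{equation}
This bound holds for all values of $s_K$, including those far in the tails.

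\emph{Step 3: the acceptance probability.} Assumption \ref{ass:main} and $U(0)=0$ give $|\theta|^2/4-1\le U(\theta)\le|\theta|+\kappa|\theta|^2/2$. Hence
\[
r_K^2/4\le H(s_K)+2d\le C\kappa r_K^2 .
\]
Together with \eqref{eq:sure} and $1-\beta=4\delta$, this shows that on $G$,
\[
-C\delta\kappa r_K^2\le\log A\le\beta\delta r_K^2-\delta r_K^2\le0 .
\]
Thus $A\in[0,1]$ on every execution. Using $e^{-t}\ge1-t$ and \eqref{eq:second},
\[
\bbE A\ge\bbP(G)-C\delta\kappa\,\bbE r_K^2\ge0.95-CC_1\lambda' .
\]
Fix $\lambda$ so that the right side is at least $0.9$.

\emph{Step 4: exactness.} The density of $(s_0,\xi)$ is proportional to $\big(e^{-H(s_0)-|\xi|^2/2}/\varrho(\theta_0)\big)^\beta$. The algebraic identity \eqref{eq:factor} still holds, so this density multiplied by $A$ is proportional to
\[
e^{-H(s_K)}\cdot\mathbf 1_G\,e^{-\beta|\zeta|^2/2}\,\varrho(\hat\theta_0)^{-\beta}.
\]
The replay and the event $G$ are functions of $\zeta$ alone. The map $(s_0,\xi)\mapsto(s_0,\xi')\mapsto(s_K,\zeta)$ is a bijection that preserves Lebesgue measure, by Lemma \ref{lem:solve} and the proof of Proposition \ref{prop:identity}. Conditionally on acceptance, $(s_K,\zeta)$ therefore has a product density whose first factor is $\bar\pi$. In particular $\theta_K\sim\pi$. \qed

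\subsection{Proof of Corollary \ref{cor:rounds}}

The number $n$ of successful copies is binomial, with $P$ trials and success probability $q\ge0.9$. Given which copies succeed, their outputs are i.i.d.\ with law $\pi$. Since $\bbP(n=0)\le10^{-P}$, part (ii) follows. For part (i),
\[
\bbE\big[n^{-1}\mathbf 1_{\{n\ge1\}}\big]\le2\,\bbE\frac1{n+1}\le\frac2{(P+1)q}\le\frac3P .
\]
The MSE is therefore at most $3\,{\rm Var}_\pi(\varphi)/P+10^{-P}\pi(\varphi)^2\le3\pi(\varphi^2)/P$. \qed

\end{document}
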